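# Finding Heavy Hitters When Their Probabilities Cannot Be Estimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batman, Impagliazzo, Murray and Paturi observed that the heavy hitters of a distribution on strings can be enumerated under semi-random erasures, although their probabilities cannot be estimated. We ask which error models allow this, and how long the list must be. We answer both questions for every known memoryless model over finite alphabets in which an adversary, before the noise is drawn, picks the output distribution of each letter from a given polytope. The answer depends on two single-letter parameters, $\tau$ and $\beta$. If $0<\tau<1$ and $\epsilon$ is fixed, the shortest list containing all $\epsilon$-heavy strings of length $n$ has size $\Theta(n^d)$, where $d=\lfloor\log\epsilon/\log\tau\rfloor$. If $\tau=0$, its size is $(1/\epsilon)^{\beta+o(1)}$ for all large $n$. For polynomial time algorithms the optimal exponent is then either $\beta$ or $\max(\beta,2)$, according to a condition on the supports of the output distributions. For semi-random erasures with erasure probability $\mu$, we determine the list size within an absolute constant factor, even against an adversary who sees the erasures: it is $\Theta((1/\epsilon)^{1/\log_2(2-\mu)})$ for all large $n$.

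**Keywords:** Population Recovery, Enumeration of Heavy Hitters, Semi-random Models, Non-identifiable Mixtures.

## 1 Introduction

Suppose that you run a survey, and you want to learn which complete profiles of answers are common in the population. The questionnaire is long, so you arrange the questions in pairs and ask each person one random question from each pair. You will never see how the two answers in a pair are correlated, and no number of respondents will tell you the frequency of a profile. Or suppose that you ask a random subset of the questions, but people volunteer additional answers when it suits them. Now the pattern of missing answers depends on the answers in an unknown way, and the frequencies are again lost.

You might still hope for a short list that is sure to contain every common profile. This is the *enumeration* problem of Batman, Impagliazzo, Murray and Paturi [1]. They proposed it as a more robust goal than recovering the distribution, and pointed out that their algorithm for erasures works in the second situation above. It does not apply to the first, since it needs every small set of positions to be revealed together now and then.

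Work on these problems has since concentrated on independent erasures and independent bit flips, where enough samples determine the distribution. We study what happens when they do not. The length of the list then becomes the main quantity of interest: it measures how many strings the error model allows to pose as heavy hitters at the same time. We show that the growth of this quantity, for strings of any length, can be computed from the behavior of the model on a single letter.

### 1.1 Problem Definitions and Statements of the Results

**Underlying distribution.** Let $\Sigma$ be an alphabet with $s\ge2$ letters, and let $D$ be an unknown, arbitrary distribution on $\Sigma^n$. For $0<\epsilon<1$, a string $x$ is an *$\epsilon$-heavy hitter* if $D(x)\ge\epsilon$.

**Error models.** An *error model* assigns to each $a\in\Sigma$ a nonempty polytope $K_a$ of distributions on a finite output alphabet $\Gamma$. To produce a sample, a hidden string $x$ is drawn from $D$. An adversary, who sees $x$ and all earlier samples, picks $u_i\in K_{x_i}$ for each $i$. We then observe $y\sim u_1\otimes\cdots\otimes u_n$. We call such a product distribution a *legal output* of $x$. When each $K_a$ is a point, this is an ordinary memoryless channel, whose matrix may be singular.

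The model is fixed and known, and constants may depend on it. Running times count operations on real numbers.

**Goal.** An algorithm *enumerates with list size $L$* if it always outputs at most $L$ strings and, for every $D$ and every adversary, its output includes all $\epsilon$-heavy hitters with probability at least $2/3$.

**Parameters.** Let $K$ be the convex hull of all the $K_a$. Every $q\in K$ can be written, perhaps in many ways, as $q=\sum_a\pi(a)u_a$, with $\pi$ a distribution on $\Sigma$ and $u_a\in K_a$. Let $t_a(q)$ be the largest value of $\pi(a)$ in such a representation. Define

$$\tau=\max\{t_b(u): a\ne b,\ u\in K_a\},\qquad 
\beta=\inf\Big\{\gamma>0:\ \sum_a t_a(q)^\gamma\le1\text{ for all }q\in K\Big\}.$$

The midpoint of a point of $K_a$ and a point of $K_b$ shows that $\beta\ge1$. Moreover, $\beta=1$ exactly when $q$ always determines $\pi$. So when $\beta>1$, probabilities cannot be estimated even for $n=1$.

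Let $\Gamma_a$ be the set of symbols that have positive probability under some $u\in K_a$. Call the model *witnessed* if, for all $a\ne b$, every $w\in K_b$ gives positive probability to $\Gamma\setminus\Gamma_a$. In other words, $b$ can always produce a symbol that rules out $a$. Put

$$\beta^*=\begin{cases}\beta&\text{if the model is witnessed,}\\ \max(\beta,2)&\text{otherwise.}\end{cases}$$

Our first result determines how the list size depends on $n$.

**Theorem 1.** *Suppose $\tau<1$. Fix $\epsilon$, and let $d$ be the largest integer with $\tau^d\ge\epsilon$, with $d=0$ if $\tau=0$. Then list size $O(n^d)$ can be achieved in time polynomial in $n$, and list size $\Omega(n^d)$ is necessary with any number of samples. The constants may depend on $\epsilon$. If $\tau=1$, list size $2^{n-1}$ is necessary.*

So the list size is bounded independently of $n$, for every $\epsilon$, if and only if $\tau=0$. The next two results determine the dependence on $\epsilon$ in that case.

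**Theorem 2.** *Suppose $\tau=0$. Then $\beta$ is finite, and list size $\epsilon^{-\beta}+1$ can be achieved in time $\mathrm{poly}(n)\exp(O(\epsilon^{-\beta}))$. For each $0<\gamma<\beta$ there are $c,C>0$ such that, whenever $n\ge C\log(1/\epsilon)$, list size $c\epsilon^{-\gamma}$ is necessary with any number of samples.*

**Theorem 3.** *Suppose $\tau=0$. For each fixed $\gamma\ge\beta^*$ with $\gamma>1$, list size $\epsilon^{-\gamma}+1$ can be achieved in time $\mathrm{poly}(n,1/\epsilon)$. For $\gamma<\beta^*$, no algorithm with $\mathrm{poly}(n,1/\epsilon)$ samples achieves list size $O(\epsilon^{-\gamma})$ for all $n$ and $\epsilon$.*

In the semi-random erasure model of [1], bits are erased independently with probability $\mu$, and the adversary then un-erases any positions it likes. This adversary sees the noise, so we treat the model separately.

**Theorem 4.** *Let $0<\mu<1$ and $\beta_\mu=1/\log_2(2-\mu)$. Consider any erasure model on binary strings in which, given the hidden string and the earlier samples, each set $I$ of positions is entirely revealed with probability at least $(1-\mu)^{|I|}$. Then list size $\epsilon^{-\beta_\mu}+1$ can be achieved in time $\mathrm{poly}(n,1/\epsilon)$ for fixed $\mu$. In the semi-random erasure model, which satisfies this condition, list size $\epsilon^{-\beta_\mu}/4$ is necessary whenever $n\ge\beta_\mu\log_2(1/\epsilon)$, with any number of samples.*

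The following examples are worked out in Section 5. Estimation is impossible in all but the first two.

| Model | $\tau$ | $\beta$ | $\beta^*$ |
|---|---|---|---|
| Independent erasures, $\mu<1$ | 0 | 1 | 1 |
| Independent flips, $0<\nu<1/2$ | 0 | 1 | 2 |
| Erasure probabilities chosen in $[0,\mu]$, $0<\mu<1$ | 0 | $\beta_\mu$ | $\beta_\mu$ |
| One random bit revealed per block of $j\ge2$ | 0 | $j$ | $j$ |
| Qubit stabilizer states, random Pauli measurements | 0 | $\log_26$ | $\log_26$ |
| Flip probabilities chosen in $[0,\nu]$, $0<\nu<1/2$ | $\nu/(1-\nu)$ | $\infty$ | – |
| Mixtures of subcubes | $1/2$ | $\infty$ | – |

### 1.2 State-of-the-Art

Population recovery was introduced by Dvir et al. [7]. For independent erasures, Moitra and Saks [12] gave a polynomial time estimation algorithm. It yields lists of size $O(1/\epsilon)$, which is slightly better than Theorem 3 for that model. For independent flips and distributions of bounded support, the algorithms of [14,11] were improved to polynomial time by De, Saks and Tang [6]. Without a support bound, estimation under flips requires $\exp(\Omega(n^{1/3}))$ samples [5,13]. For enumeration under flips, [1] gives time $\mathrm{poly}(n)(1/\epsilon)^{O(\log\log1/\epsilon)}$. All of these results concern models with $\beta=1$.

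For models with $\beta>1$, the closest results we know are two from [1]. The first is the algorithm for semi-random erasures. With $\rho=1-\mu$, its list size has exponent $\Theta(\rho^{-1}\log\rho^{-1})$ as $\rho\to0$. The lower bound given there has exponent $\Omega(\log\rho^{-1}/\log\log\rho^{-1})$, and applies to the larger of the list size and the sample size. Theorem 4 gives the exact exponent for every $\mu$, and dispenses with the hypothesis in [1] that a large set of positions is rarely erased entirely. The second result is a list of size $n^{O(\log1/\epsilon)}$ under general flipping noise. When the adversary chooses flip probabilities in $[0,\nu]$, Theorem 1 shows that such growth is necessary and gives the exact degree.

Our error models are arbitrarily varying channels in the sense of [2], with an adversary who knows the input. For an ordinary channel, $\tau=0$ says that no row is a convex combination of the others. Such channels are called *non-redundant* in the work of Winter, Nascimento and Imai on bit commitment [15]. The quantity $t_a(q)$ is a relative of the maximal mixture proportion of [3]. We credit the techniques that we borrow where they are used.

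## 2 Branch-and-Prune Algorithms

Like [7,1], we grow the candidates one letter at a time and prune the list after each step. We cannot prune by estimating probabilities. Instead, we find tests that every heavy hitter passes, but that cannot all be passed at once.

Let $S$ be a set of strings of length $m$. A *decoder* for $S$ consists of functions $F_x:\Gamma^m\to\mathbb R$ and numbers $w_x\ge0$, for $x\in S$. We require that for every $z\in\Sigma^m$ and every legal output $U$ of $z$:

- **(D1)** $\mathbf E_UF_x\ge0$ for all $x\in S$, and $\sum_{x\in S}\mathbf E_UF_x\le1$.
- **(D2)** If $z\in S$, then $\mathbf E_UF_z\ge w_z$.

The *value* of the decoder is $\sum_xw_x$. It has *second moment* $V\ge1$ if $\mathbf E_UF_x^2\le V$ for all such $x$ and $U$. The functions $F_x$ may take negative values.

**Lemma 1.** *Suppose that every set of $L+1$ strings of a common length $m\le n$ has a subset with a decoder of value at least $(1+\eta)/\epsilon$ and second moment $V$, where $\eta>0$. Suppose this decoder can be found and evaluated in time $t$. Then we can enumerate with list size $L$ in time $\mathrm{poly}(n,L,V,1/\eta,t)$.*

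*Proof.* For $m=1,\dots,n$, extend every current candidate by every letter. While more than $L$ candidates remain, perform the following round. Take $L+1$ of them and build the decoder. Draw $N$ fresh samples, and let $\hat F_x$ be the average of $F_x$ on their first $m$ symbols. With $\zeta=\eta/(4(L+1))$, delete each $x$ for which $\hat F_x<\epsilon w_x-\zeta$. If a round deletes nothing, stop and output the empty list.

Let $\bar F_x$ be the average, over the $N$ samples, of the conditional expectation of $F_x$ given the earlier samples. By (D1), $\sum_x\bar F_x\le1$. By (D1) and (D2), $\bar F_x\ge\epsilon w_x$ whenever $x$ is a prefix of a heavy hitter. Since $\hat F_x-\bar F_x$ is an average of martingale differences, Chebyshev's inequality gives $\mathbf P[|\hat F_x-\bar F_x|>\zeta]\le V/(N\zeta^2)$.

Suppose no such deviation occurs. Then no prefix of a heavy hitter is deleted. Some string is deleted, since otherwise

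$$1\ge\sum_x\bar F_x\ge\sum_x(\epsilon w_x-2\zeta)\ge1+\eta/2.$$

There are at most $nsL$ rounds, so $N\ge3nsL(L+1)V/\zeta^2$ suffices by a union bound. ∎

In two of our applications, every set of $k$ strings will have a decoder of value $k^{1/\gamma}$, for some $\gamma\ge1$. We then take $L=\lfloor\epsilon^{-\gamma}\rfloor+1$, for which

$$\epsilon(L+1)^{1/\gamma}\ge(1+\epsilon^\gamma)^{1/\gamma}\ge1+\epsilon^\gamma/(2\gamma).\tag{1}$$

So Lemma 1 applies with $1/\eta$ polynomial in $1/\epsilon$.

## 3 Enumeration Algorithms

For $h:\Gamma\to\mathbb R$ and a distribution $u$, write $h(u)=\mathbf E_uh$. Let $\mathcal C$ be the cone generated by $K$, and for $r\in\mathcal C$ let $|r|$ be the sum of its entries. Since $K_a$ is convex,

$$t_a(q)=\max\{t:\ q-tu\in\mathcal C\text{ for some }u\in K_a\}.$$

Our decoders are products of one-letter functions, which we obtain from LP duality.

**Lemma 2.** *For $a\ne b$ there is a function $g_{ab}$ with $g_{ab}\ge0$ on $K$, $g_{ab}\ge1$ on $K_b$, and $g_{ab}\le\tau$ on $K_a$.*

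*Proof.* Minimize $\sigma$ subject to $g\ge0$ on $K$, $g\ge1$ on $K_b$ and $g\le\sigma$ on $K_a$. It suffices to impose the constraints at vertices, so this is a linear program, and it is feasible and bounded. Its dual maximizes $t$ subject to $u-tw\in\mathcal C$, with $u\in K_a$ and $w\in K_b$. The dual optimum is at most $\tau$. ∎

### 3.1 Lists Independent of the Length

Assume $\tau=0$. The function $g_a=\sum_{b\ne a}g_{ab}$ is nonnegative on $K$, zero on $K_a$, and at least 1 on every other $K_b$. If the model is witnessed, we instead let $g_a$ be a large multiple of the indicator of $\Gamma\setminus\Gamma_a$. It has the same properties and is also pointwise nonnegative.

A *measurement* is a tuple of functions $(h_a)_{a\in\Sigma}$ with $h_a\ge0$ and $\sum_ah_a\le1$ on $K$. Projecting each $h_a$ orthogonally onto the linear span of $K$ does not change its values on $K$. The projected measurements form a bounded polytope $\mathcal H$. Let $B\ge1$ bound the absolute values of the $g_a$ and of all functions occurring in $\mathcal H$.

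We first check that $\beta$ is finite. Given $q$, let $a$ maximize $t_a(q)$, and write $t_a(q)=1-\delta$. For $b\ne a$ we have $t_b(q)\le g_a(q)\le B\delta$. If $\delta\le1/(sB^2)$ and $\gamma\ge2$, then

$$\sum_bt_b(q)^\gamma\le1-\delta+sB^2\delta^2\le1.$$

If $\delta>1/(sB^2)$, the sum is at most $s(1-1/(sB^2))^\gamma$, which is at most 1 for large $\gamma$. So $\beta$ is finite. By continuity and monotonicity in $\gamma$, its defining inequality holds for every $\gamma\ge\beta$.

The next lemma is a polyhedral form of the duality used for state discrimination in quantum information (see [10]).

**Lemma 3.** *Let $\gamma\ge\beta$. For every distribution $P$ on $\Sigma$, some measurement in $\mathcal H$ satisfies*

$$\sum_aP(a)^{1/\gamma}\min_{u\in K_a}h_a(u)\ge1.\tag{2}$$

*Proof.* Put $c_a=P(a)^{1/\gamma}$. By the minimax theorem, it suffices to fix $u_a\in K_a$ for each $a$ and show that $\max_{h\in\mathcal H}\sum_ac_ah_a(u_a)\ge1$. By LP duality, this maximum equals

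$$\min\{|r|:\ r\in\mathcal C,\ r-c_au_a\in\mathcal C\text{ for all }a\}.$$

A feasible $r$ is nonzero, and $q=r/|r|$ satisfies $t_a(q)\ge c_a/|r|$. Hence $1\ge\sum_at_a(q)^\gamma\ge|r|^{-\gamma}$, and $|r|\ge1$. ∎

**The tree decoder.** Let $S$ be a set of $k$ strings of length $m$. For a prefix $v$ of a member of $S$, let $S_v$ be the set of members that extend $v$, and let $P_v(a)=|S_{va}|/|S_v|$. Choose a measurement $h^v$ satisfying (2) for $P_v$. This is a linear program of constant size. If $P_v(a)=1$, choose $h_a^v\equiv1$ and let the other functions be zero. Define

$$F_x(y)=\prod_{i=1}^mh^{x_{<i}}_{x_i}(y_i),\qquad w_x=\prod_{i=1}^m\min_{u\in K_{x_i}}h^{x_{<i}}_{x_i}(u).$$

For a legal output $U=\bigotimes_iu_i$ we have $\mathbf E_UF_x=\prod_ih^{x_{<i}}_{x_i}(u_i)$, and each factor is nonnegative. This gives (D2). Summing over $x$ from the last letter to the first gives (D1).

Let $W(v)$ be the sum, over $x\in S_v$, of the product of the factors of $w_x$ that come after the prefix $v$. We claim that $W(v)\ge|S_v|^{1/\gamma}$. This holds at the leaves. By induction and (2),

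$$W(v)=\sum_aW(va)\min_{K_a}h^v_a\ \ge\ |S_v|^{1/\gamma}\sum_aP_v(a)^{1/\gamma}\min_{K_a}h_a^v\ \ge\ |S_v|^{1/\gamma}.$$

So the decoder has value at least $k^{1/\gamma}$. A path in the prefix tree has fewer than $k$ branching nodes, so the second moment is at most $B^{2k}$. Taking $\gamma=\beta$ in Lemma 1 and (1) proves the upper bound in Theorem 2.

### 3.2 Polynomial Time

The second moment above can be exponential because a path can pass through many very unbalanced nodes. At such nodes we will use a measurement that is almost constant.

**Lemma 4.** *Let $\tau=0$, $\gamma\ge\beta^*$ and $\gamma>1$. There is a constant $A$ such that, for every $P$, some measurement satisfies (2) and also*

$$\mathbf E_uh_b^2\le P(b)^{-A}\quad\text{for all }u\in K\text{ and all }b\text{ with }P(b)>0.$$

*Proof.* Fix $0<\delta_0\le1/2$ with $sB\delta_0^{1-1/\gamma}\le1$. Choose $A\ge s^2B^2$ with $(1-\delta_0)^{-A}\ge B^2$. Let $a$ be the most likely letter under $P$, and put $\delta=1-P(a)$.

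If $\delta\ge\delta_0$, then $P(b)^{-A}\ge B^2$ for every $b$, and the measurement of Lemma 3 works.

If $\delta<\delta_0$, choose $b\ne a$ with $P(b)\ge\delta/s$. Put

$$p=s\delta^{1-1/\gamma},\qquad h_b=pg_a,\qquad h_a=1-pg_a,$$

and let the other functions be zero. Since $|pg_a|\le1$ pointwise and $g_a\ge0$ on $K$, this is a measurement, and $\mathbf E_uh_b^2\le1$. We have $h_a=1$ on $K_a$ and $h_b\ge p$ on $K_b$. So the left side of (2) is at least

$$(1-\delta)^{1/\gamma}+p(\delta/s)^{1/\gamma}\ge1-\delta+\delta=1.$$

It remains to bound $\mathbf E_uh_a^2$. If the model is witnessed, then $0\le h_a\le1$ pointwise, and we are done. Otherwise $\gamma\ge2$, so $p^2\le s^2\delta$, and

$$\mathbf E_uh_a^2=1-2pg_a(u)+p^2\mathbf E_ug_a^2\le1+s^2B^2\delta\le(1-\delta)^{-A}.\qquad∎$$

Use these measurements in the tree decoder. The value is still at least $k^{1/\gamma}$, and the second moments now telescope:

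$$\mathbf E_UF_x^2\le\prod_iP_{x_{<i}}(x_i)^{-A}=k^A.$$

Lemma 1 and (1) give the upper bound in Theorem 3.

### 3.3 Semi-random Erasures

We prove the upper bound in Theorem 4. Here a legal output is any distribution allowed by the hypothesis of that theorem. Lemma 1 still applies, since its proof did not use independence between positions.

Put $\rho=1-\mu$ and $\alpha=\log_2(1+\rho)=1/\beta_\mu$. At each branching node of the prefix tree of $S$, call the child with more strings the *default*, breaking ties arbitrarily. Given a lossy sample $y$, walk down from the root. At a branching node, follow $y_i$ if it is revealed, and take the default otherwise. Let $F_x$ be the indicator that the walk ends at $x$. Then (D1) holds and the second moment is 1.

Let $I_x$ be the set of positions at which $x$ enters a non-default child of a branching node. Like the partial identifiers of [14], it has size at most $\log_2|S|$. If $x$ is the hidden string and $I_x$ is revealed, the walk ends at $x$. So (D2) holds with $w_x=\rho^{|I_x|}$.

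By the induction in Section 3.1, the value is at least $|S|^\alpha$, provided that

$$k_0^\alpha+\rho k_1^\alpha\ge(k_0+k_1)^\alpha\quad\text{for }k_0\ge k_1\ge1.$$

With $z=k_0/k_1$, this says that $(z+1)^\alpha-z^\alpha\le\rho$ for $z\ge1$. Equality holds at $z=1$, and the left side decreases in $z$ because $\alpha<1$. Lemma 1 and (1) complete the proof.

### 3.4 Lists That Grow with the Length

We prove the upper bound in Theorem 1. Throughout this subsection, constants may depend on $\epsilon$. We use a variant of the sunflower argument of Erdős and Rado [8].

**Lemma 5.** *For all $d,r,J$ there is a $C$ with the following property. Any family of more than $Cn^d$ subsets of $[n]$, each of size at most $r$, contains $J$ sets, each of which has $d+1$ elements lying in none of the other $J-1$. They can be found in time polynomial in $n$ and the size of the family.*

*Proof.* Use induction on $r$. There are at most $(d+1)n^d$ sets of size at most $d$, so the claim is vacuous for $r\le d$ with $C=d+1$. In general, discard these sets and greedily choose a maximal collection of pairwise disjoint sets among the rest. If it has at least $J$ members, we are done. Otherwise its union has at most $rJ$ elements and meets every remaining set. Some element therefore lies in a $1/(rJ)$ fraction of the remaining sets. Keep only the sets containing it, remove it from them, and apply the induction hypothesis. ∎

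Since $\tau<1$, the polytopes $K_a$ are disjoint. Choose functions $\phi_{ab}=-\phi_{ba}$ with $\phi_{ab}\ge1$ on $K_a$ and $\phi_{ab}\le-1$ on $K_b$. In this subsection, let $B\ge1$ bound the absolute values of all $\phi_{ab}$ and $g_{ab}$. Put $M=\lceil3/\epsilon\rceil$ and $r=\lceil3MB^2\rceil$.

Let $T$ be a set of more than $C'n^d$ candidates, where $C'$ is a large constant. As in the first phase of the algorithms of [1], greedily choose a maximal set of *centers* in $T$ at pairwise Hamming distance at least $r$.

**Many centers.** Suppose there are at least $M$ centers, and let $S$ consist of $M$ of them. Let $F_x$ be the indicator of the event that

$$\sum_{i:\,x_i\ne x'_i}\phi_{x_ix'_i}(y_i)>0\quad\text{for every }x'\in S\setminus\{x\}.$$

These events are disjoint. Under a legal output of $x$, each inequality fails with probability at most $B^2/r$, by Chebyshev's inequality. So we may take $w_x=2/3$, and the value is at least $2/\epsilon$.

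**Few centers.** Otherwise, some center $c$ has at least $|T|/M$ candidates within distance $r$. The sets of positions at which they differ from $c$ include at least $|T|/(Ms^r)$ distinct sets. Put

$$\sigma=\tau^{d+1}<\epsilon,\qquad\zeta=(\epsilon-\sigma)/4,\qquad B_1=B^{d+1},\qquad J=\lceil2B_1^3/\zeta^3\rceil.$$

If $C'$ is large enough, Lemma 5 gives candidates $x^1,\dots,x^J$ and disjoint sets $I_1,\dots,I_J$ of $d+1$ positions each. The string $x^j$ differs from $c$ throughout $I_j$, and agrees with $c$ on $I_l$ for $l\ne j$.

We multiply a short product by a filter on other positions, a device also used in [1,11,6]. With $Z=(\sigma+3\zeta)J=(\epsilon-\zeta)J$, define

$$H_j=\prod_{i\in I_j}g_{c_ix^j_i}(y_i),\qquad G_j=\mathbf 1\Big[\sum_{l\ne j}H_l\le(\sigma+\zeta)J\Big],\qquad F_{x^j}=H_jG_j/Z.$$

Under any legal output, the $H_j$ are independent and bounded by $B_1$ in absolute value, and their means $\mu_j$ are nonnegative. Thus $\mathbf EF_{x^j}=\mu_j\mathbf E[G_j]/Z\ge0$. By Chebyshev's inequality, $\sum_{l\ne j}H_l$ deviates from its mean by $\zeta J$ or more with probability at most

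$$\lambda=B_1^2/(\zeta^2J)\le\zeta/(2B_1).$$

If $\sum_j\mu_j\le Z$, then $\sum_j\mathbf EF_{x^j}\le1$. If $\sum_j\mu_j>Z$, then for every $j$ we have $\sum_{l\ne j}\mu_l>Z-B_1\ge(\sigma+2\zeta)J$. Hence $\mathbf EG_j\le\lambda$, and $\sum_j\mathbf EF_{x^j}\le JB_1\lambda/Z\le1$. This proves (D1).

Under a legal output of $x^j$, Lemma 2 gives $\mu_j\ge1$, and $\mu_l\le\sigma$ for $l\ne j$. So $\mathbf EG_j\ge1-\lambda$, and (D2) holds with $w_{x^j}=(1-\lambda)/Z$. The value is

$$\frac{1-\lambda}{\epsilon-\zeta}\ge\frac{1-\zeta/2}{\epsilon(1-\zeta)}\ge\frac{1+\zeta/2}{\epsilon}.$$

In both cases the second moment is a constant. Lemma 1 gives list size $O(n^d)$ in time polynomial in $n$.

## 4 Lower Bounds on Enumeration

All our lower bounds exhibit many instances, with different heavy hitters, whose samples look alike.

**Lemma 6.** *Let $Q$ be a distribution on $\Gamma^n$, and let $X\subseteq\Sigma^n$. Suppose that for each $x\in X$ there are a distribution and an adversary for which $x$ is $\epsilon$-heavy and the samples are independent, each within statistical distance $\eta$ of $Q$. Then an enumeration algorithm using at most $1/(6\eta)$ samples has list size at least $|X|/2$. If $\eta=0$, this holds for any number of samples.*

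*Proof.* Run the algorithm on samples from $Q$. Each $x\in X$ is output with probability at least $2/3-1/6=1/2$, so the expected length of the list is at least $|X|/2$. ∎

### 4.1 Any Number of Samples

**Lemma 7.** *For any $q_1,\dots,q_n\in K$, every enumeration algorithm has list size at least half the number of strings $x$ with $\prod_it_{x_i}(q_i)\ge\epsilon$.*

*Proof.* Given such an $x$, write $q_i=\sum_a\pi_i(a)u_{i,a}$ with $\pi_i(x_i)=t_{x_i}(q_i)$. Let $D=\bigotimes_i\pi_i$, and on hidden string $z$ let the adversary use $u_{i,z_i}$ at position $i$. Then $D(x)\ge\epsilon$, and the samples have distribution exactly $\bigotimes_iq_i$. Apply Lemma 6. ∎

A construction of this kind can be padded to any greater length, by appending a letter $a$ together with a point of $K_a$.

**Theorem 1.** Choose $a\ne b$ and $u\in K_a$ with $t_b(u)=\tau$, and let every $q_i$ equal $u$. Lemma 7 counts each string with $d$ letters $b$ and $n-d$ letters $a$. So the list size is at least $\binom nd/2$. If $\tau=1$, it counts all of $\{a,b\}^n$.

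**Theorem 2.** Let $0<\gamma<\beta$, and choose $q\in K$ with $Y=\sum_at_a(q)^\gamma>1$. Write $t(x)=\prod_it_{x_i}(q)$, so that $\sum_{x\in\Sigma^\ell}t(x)^\gamma=Y^\ell$. Fix $\ell$ with $Y^\ell>(\ell+1)^s$.

Group the strings of length $\ell$ by how often each letter occurs. There are at most $(\ell+1)^s$ groups, and $t$ is constant on each. So some group $T$, on which $t=\theta$, satisfies $|T|\theta^\gamma>1$. We have $\theta<1$, because at most one letter has $t_a(q)=1$, so $\theta=1$ would force $|T|=1$.

Now concatenate $r=\lfloor\log\epsilon/\log\theta\rfloor$ members of $T$. Every resulting string has $t(x)=\theta^r\ge\epsilon$ and length $O(\log1/\epsilon)$. Their number is $|T|^r\ge\theta^{-\gamma r}\ge(\theta/\epsilon)^\gamma$. Lemma 7 gives the lower bound.

**Theorem 4.** By un-erasing at chosen positions, the semi-random adversary can set the erasure probability of each position to $\mu$ or to $0$. Let $q$ give probability $\rho/(1+\rho)$ to each of $0$ and $1$, and probability $\mu/(1+\rho)$ to an erasure. For either bit $a$,

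$$q=\frac1{1+\rho}\,(a\text{, erased with probability }\mu)+\frac\rho{1+\rho}\,(1-a\text{, never erased}).$$

So $t_0(q),t_1(q)\ge1/(1+\rho)$. Lemma 7 counts all strings of length $\ell=\lfloor\beta_\mu\log_2(1/\epsilon)\rfloor$. The list size is at least $2^{\ell-1}\ge\epsilon^{-\beta_\mu}/4$.

### 4.2 Polynomially Many Samples

For $\gamma<\beta$, the lower bound in Theorem 3 follows from Theorem 2. The remaining case is a model that is not witnessed, with $\beta\le\gamma<2$. It follows from the next proposition, applied with $L=\Theta(\epsilon^{-\gamma})$ and $n=2L+1$. That choice forces $\exp(\Omega(\epsilon^{-(2-\gamma)/3}))$ samples.

Moment matching also underlies the lower bounds for estimation in [5,13]. Those compare two distributions, whereas here we need many heavy hitters to be consistent with the same samples.

**Proposition 1.** *If the model is not witnessed, there is a constant $\kappa\ge1$ for which the following holds. Let $L\ge1/\epsilon$ be an integer, let $n=2L+1$, and suppose that $m=\lfloor(64e\kappa n\epsilon^2)^{-1/3}\rfloor\ge1$. Then enumeration with list size $L$ requires more than $2^m/6$ samples.*

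*Proof.* There are $a\ne b$ and $w\in K_b$ with $w$ supported in $\Gamma_a$. The average $u$ of the vertices of $K_a$ has support $\Gamma_a$. We use only the letters $a$ and $b$, and the adversary always chooses $u$ and $w$ for them. On $\Gamma_a$ put $\xi=w/u-1$. Then $\mathbf E_u\xi=0$. Let $\kappa=\max(1,\mathbf E_u\xi^2)$.

Put $\theta=\sqrt{m/(4e\kappa n)}$. Since $\epsilon\ge1/n$, we have $m\le n$ and so $\theta\le1$. For $1\le j\le m$, let

$$p_j=\theta\sin^2\frac{j\pi}{2m},\qquad c_j=2(-1)^{j+1}\ \ (j<m),\qquad c_m=(-1)^{m+1}.$$

Every polynomial $f$ of degree less than $m$ satisfies

$$f(0)=\sum_{j=1}^mc_jf(p_j).\tag{3}$$

Indeed, $g(\varphi)=f(\theta\sin^2(\varphi/2))$ is an even trigonometric polynomial of degree less than $m$. Hence $\sum_{j=0}^{2m-1}(-1)^jg(j\pi/m)=0$, and pairing $j$ with $2m-j$ gives (3). In particular, $\sum_jc_j=1$.

Let $\alpha=(\sum_j|c_j|/p_j)^{-1}$. Then $\alpha\sum_j|c_j|\le1$. Since $\sin(j\pi/2m)\ge j/m$, we have $\sum_j|c_j|/p_j\le(2m^2/\theta)(\pi^2/6)$. Therefore

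$$\alpha\ge\frac\theta{4m^2}=(64e\kappa nm^3)^{-1/2}\ge\epsilon.$$

Let $R_p$ be the distribution on letters that gives probability $p$ to $b$ and $1-p$ to $a$. Define

$$D=\alpha\sum_j\frac{|c_j|}{p_j}R_{p_j}^{\otimes n},\qquad D_i=D+\alpha\,R_1\otimes\Big(R_0^{\otimes(n-1)}-\sum_jc_jR_{p_j}^{\otimes(n-1)}\Big),$$

where in $D_i$ the factor $R_1$ occupies position $i$.

The part of $D$ with $b$ in position $i$ is $\alpha R_1\otimes\sum_j|c_j|R_{p_j}^{\otimes(n-1)}$, which covers the terms subtracted. So $D_i$ is nonnegative, and it has total mass 1 by (3). It gives probability at least $\alpha\ge\epsilon$ to the string with $b$ in position $i$ and $a$ elsewhere.

It remains to compare the samples from $D_i$ with those from $D$. Write $\xi_I=\prod_{l\in I}\xi(y_l)$. With respect to $u^{\otimes(n-1)}$, the output of $R_p^{\otimes(n-1)}$ has density

$$\prod_l(1+p\,\xi(y_l))=\sum_Ip^{|I|}\xi_I.$$

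The functions $\xi_I$ are orthogonal, and $\mathbf E\xi_I^2\le\kappa^{|I|}$. In the difference defining $D_i-D$, all terms with $|I|<m$ cancel by (3). A term with $|I|=r\ge m$ has coefficient at most $\alpha\sum_j|c_j|p_j^r\le\theta^r$ in absolute value. By Cauchy–Schwarz, the statistical distance $\eta$ between the two sample distributions satisfies

$$(2\eta)^2\le\sum_{r\ge m}\binom nr\kappa^r\theta^{2r}\le\sum_{r\ge m}\Big(\frac m{4r}\Big)^r\le\frac43\,4^{-m}.$$

So $\eta\le2^{-m}$. We have found $n>2L$ strings as in Lemma 6, and the proposition follows. ∎

## 5 Computing the Parameters

We verify the table in Section 1.1.

**Independent erasures and flips.** Here $K$ is a segment with endpoints $K_0$ and $K_1$. So $t_0+t_1=1$, which gives $\tau=0$ and $\beta=1$. Erasures are witnessed, and flips are not.

**Chosen erasure probabilities.** A revealed bit rules out the other bit, so the model is witnessed and $\tau=0$. The point $q$ used for Theorem 4 shows that $\beta\ge\beta_\mu$. The algorithm of Theorem 4 and the lower bound of Theorem 2 together show that $\beta\le\beta_\mu$.

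**One bit per block.** A letter is a block $a\in\{0,1\}^j$, and we observe $(i,a_i)$ for a uniformly random $i$. The case $j=2$ is the paired questionnaire from the introduction. A point $q\in K$ is described by $j$ distributions $q_1,\dots,q_j$ on $\{0,1\}$, and $t_a(q)=\min_iq_i(a_i)$. Hence

$$\sum_at_a(q)^j\le\sum_a\prod_iq_i(a_i)=1,$$

with equality when every $q_i$ is uniform. So $\beta=j$ and $\tau=0$. The model is witnessed.

**Stabilizer states.** A letter is one of the six single-qubit stabilizer states, and it is measured in a uniformly random Pauli basis, as for classical shadows [9]. In terms of Bloch vectors, the letters are $\pm e_1,\pm e_2,\pm e_3$, and $K$ is the octahedron $\|v\|_1\le1$. For $v\ge0$ coordinatewise,

$$t_{-e_i}(v)=\frac{1-\|v\|_1}2,\qquad t_{e_i}(v)=v_i+\frac{1-\|v\|_1}2.$$

For $\gamma\ge1$, the sum of the $\gamma$-th powers is convex on this simplex, so it is largest at a vertex. It equals 1 at each $e_i$ and $6\cdot2^{-\gamma}$ at 0. By symmetry, $\beta=\log_26$ and $\tau=0$. Each state excludes a different outcome, so the model is witnessed.

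**Chosen flip probabilities.** Identify a distribution with its probability of 1. Then $K_0=[0,\nu]$ and $K_1=[1-\nu,1]$. For $u\in K_0$ we have $t_1(u)=u/(1-\nu)$. So $\tau=\nu/(1-\nu)$.

**Mixtures of subcubes.** The letters are $0$, $1$ and $*$, where $*$ outputs a uniform bit. The output of $*$ is the average of the other two, so $\tau=1/2$. Chen and Moitra [4] learn such mixtures in statistical distance when the number of components is bounded. Theorem 1 shows that listing all subcubes of weight at least $\epsilon$ in an arbitrary mixture takes a list of size $\Theta(n^{\lfloor\log_21/\epsilon\rfloor})$ for fixed $\epsilon$.

Finally, $\tau$ and $\beta$ depend only on the affine configuration of the polytopes. Passing every output symbol through a further invertible channel changes neither, however noisy that channel is. If its entries are all positive, however, the resulting model is not witnessed. Thus, when $\tau=0$, an arbitrarily small amount of such noise leaves the optimal exponent at $\beta$ for unlimited samples, and makes it $\max(\beta,2)$ for polynomial time.
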